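# How Much Regret Can a Dataset Distance Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport distances between datasets are used to predict whether a model will transfer. In Predict-then-Optimize (PtO), the quantity to predict is decision regret. We determine how well a transport distance can control it, for every bounded decision problem. Suppose that two tasks have features in $\mathbb R^D$, have label distributions that are Lipschitz in total variation, and lie at distance $\varepsilon$. We prove that the worst-case disagreement between their regrets is, up to a factor $O(\log^{3/2}(e/\varepsilon))$,
$$\sqrt\varepsilon\,\max_{k\le\min\{D,\varepsilon^{-2}\}}k^{1/4}r_k,$$
where $r_k$ is the $k$-sample Rademacher complexity of the downstream problem. A guarantee free of the feature dimension therefore exists exactly when $r_k\to0$, and its exponent has a phase transition at $r_k=k^{-1/4}$. For selection among $N$ items, the exact order is $\min\{1,\min\{D,\log N\}^{1/4}\sqrt\varepsilon\}$. The upper bounds allow discontinuous optimization oracles. The lower bounds survive the addition of any label or decision term to the ground cost.

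## 1 Introduction

A dataset distance lets a practitioner compare candidate sources before training on any of them. Its value rests on an implication: if a source is close to the target, then what works on the source should work on the target.

In PtO, a prediction is passed to an optimization problem and is judged by the regret of the resulting decision. Rodriguez-Diaz et al. (2025) asked which distance suits this setting. They proposed OTD³, an optimal transport (OT) distance on features, labels and decisions, and found that it correlates with transfer. Their adaptation bound assumes that decision quality is Lipschitz in the prediction, which fails for selection and shortest paths. It also contains the target regret of an ideal joint predictor, and it has no matching lower bound.

The basic question thus remains: **if two tasks are at distance $\varepsilon$, how far apart can their regrets be, and how does the answer depend on the optimization problem?**

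We answer this question in terms of a single sequence, the learning curve of the optimization problem without features. Our main tool is a random walk along the transport plan. The walk encounters source labels in one direction of time and target labels in the other, and in Euclidean space it moves only about $\varepsilon\sqrt n$ in $n$ steps.

Our contributions are:

- A formula for worst-case regret transfer, sharp up to logarithms for every problem, feature dimension and distance.
- Bounds sharp up to constants for Top-1 selection, monotone grid paths and slowly learnable problems.
- An adaptation bound with no continuity assumption on the oracle and no ideal joint predictor.

## 2 Related Work

**Dataset distances and adaptation.** Alvarez-Melis and Fusi (2020) introduced an OT distance between labeled datasets. The OT adaptation bounds of Redko et al. (2017) and Courty et al. (2017) contain a joint error term, as does the PtO bound of Rodriguez-Diaz et al. (2025). Liu and Liu (2026) use the regret loss of Elmachtoub and Grigas (2022) as a transport cost between populations of cost vectors. Their divergence is the smallest regret over all couplings. We study the largest regret of feature-dependent policies.

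**Conditional distributions under transport.** The closest result is the inequality $\mathcal{AW}_1\le C\sqrt{\mathcal W_1}$ of Blanchet et al. (2024) for the adapted Wasserstein distance. It assumes Wasserstein-Lipschitz kernels, which for bounded labels is weaker than our main assumption, and its constant depends on the dimension. Acciaio et al. (2025) obtain sharp exponents for Sobolev densities. The square root in fixed dimension is therefore known. What we determine is the dependence on the decision problem and the dimension, including when the square root fails.

**Techniques.** We use Ball's (1992) Markov type inequality and the forward–backward martingale decomposition of Lyons and Zheng (1988), in the discrete form used by Naor et al. (2006). We combine them with an exponential supermartingale (Bercu and Touati, 2008), compression by median boosting (Hanneke et al., 2019), and chaining. Covers built from random samples also underlie the stable learners of Dagan and Feldman (2020). The new step is to chain along a walk on the transport plan, using a different walk length at each accuracy.

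## 3 Background

### 3.1 Predict-then-Optimize

A *problem* consists of a compact metric decision space $\Omega$, a Polish label space $\mathcal Y$, and a bounded continuous objective $g(z;y)$ to be maximized. Finite decision spaces and nonlinear objectives are included.

Write $g_z=g(z;\cdot)$ and $\nu(u)=\int u\,d\nu$. For a label distribution $p$, a measurable oracle $w^*(p)$ maximizes $p(g_z)$, and
$$\operatorname{reg}(z;p)=\max_{z'}p(g_{z'})-p(g_z).$$
We identify a label $y$ with the point mass $\delta_y$.

Features lie in a compact set $\mathcal X\subset\mathbb R^D$ with Euclidean norm $|\cdot|$. The source and target tasks are
$$\mathcal P_S(dx,dy)=\mu_S(dx)\,p_x(dy),\qquad \mathcal P_T(dx,dy)=\mu_T(dx)\,q_x(dy),$$
with both kernels defined on all of $\mathcal X$. A policy $\pi:\mathcal X\to\Omega$ has *excess regret*
$$\mathcal E_T(\pi)=\mathbb E_{\mu_T}\operatorname{reg}(\pi(x);q_x),$$
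and $\mathcal E_S$ is defined likewise. This is the policy's expected regret against realized labels, minus that of the best policy.

### 3.2 Optimal Transport Dataset Distances

The OT distance for a ground cost is the least expected cost over couplings of the two tasks. OTD³ uses the cost
$$\alpha_X|x-x'|+\alpha_Y d_{\mathcal Y}(y,y')+\alpha_W|g(z;y')-g(z';y')|,\qquad z=w^*(y),\quad z'=w^*(y').$$
Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 4 Motivating Example

Consider choosing one of $N=2^k$ items, indexed by $z\in\{\pm1\}^k$. The feature is $\sigma/\sqrt k$ for a uniform sign vector $\sigma$. To generate a label, draw a uniform coordinate $i$. In the source, items with $z_i=\sigma_i$ have utility $1/2$ and the others have utility $0$. The target reverses these utilities.

The source-optimal decision is $z=\sigma$. On the target it is the worst decision, with excess regret $1/2$. Yet flipping $\sigma_i$ turns a source sample into a target sample with the same label and the same oracle decision. The transport cost is only $2/\sqrt{\log_2N}$.

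So the distance at which transfer can fail depends on the optimization problem, even when the decision term of the cost is zero. We will see that this example is extremal: under Lipschitz regularity, transfer succeeds at all distances much smaller than $1/\sqrt{\log N}$.

## 5 Sharp Regret Transfer

### 5.1 Distance Formulation

For a finite signed measure $\nu$ on $\mathcal Y$, define
$$\|\nu\|_g=\max_z\nu(g_z)-\min_z\nu(g_z),\qquad d_g(y,y')=\|\delta_y-\delta_{y'}\|_g.$$
We exclude the trivial case $d_g\equiv0$ and scale $g$ so that $\sup d_g=1$. Let $d_{OT}$ be the OT distance with ground cost
$$|x-x'|+d_g(y,y').$$
If $d_g\le Kd_{\mathcal Y}$ and $\alpha_X,\alpha_Y>0$, then $d_{OT}\le\max\{1/\alpha_X,K/\alpha_Y\}\,\mathrm{OTD}^3$. Our upper bounds then apply to OTD³ as well.

**Definition 5.1.** The *regret discrepancy* of two tasks is $\operatorname{disc}(S,T)=\mathbb E_{\mu_T}\|p_x-q_x\|_g$.

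**Proposition 5.2.** *For all label distributions $p,q$,*
$$\tfrac12\|p-q\|_g\le\max_z|\operatorname{reg}(z;p)-\operatorname{reg}(z;q)|\le\|p-q\|_g.$$

Within a factor of two, the discrepancy is thus the largest mean absolute error made by judging a policy on target features with source labels. In particular, the source-optimal policy $x\mapsto w^*(p_x)$ has $\mathcal E_T\le\operatorname{disc}(S,T)$.

Some regularity is needed, since swapping the labels of two nearby features costs almost nothing. Let $\|\nu\|_1=|\nu|(\mathcal Y)$.

**Assumption 5.3.** For all $x,x'\in\mathcal X$, both $\|p_x-p_{x'}\|_1$ and $\|q_x-q_{x'}\|_1$ are at most $|x-x'|$.

Any other Lipschitz constant is absorbed into the feature weight. We assume nothing about $\mu_S$ or $\mu_T$.

**Definition 5.4.** The *transfer modulus* $\omega_D(\varepsilon)$ is the supremum of $\operatorname{disc}(S,T)$ over all compact $\mathcal X\subset\mathbb R^D$ and all pairs of tasks that satisfy Assumption 5.3 and have $d_{OT}\le\varepsilon$. Put $\omega_\infty=\sup_D\omega_D$. The *learning curve* of the problem is
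$$r_k=\sup_{y_1^\pm,\dots,y_k^\pm\in\mathcal Y}\ \mathbb E\Big\|\frac1k\sum_{i=1}^k\sigma_i\big(\delta_{y_i^+}-\delta_{y_i^-}\big)\Big\|_g,$$
where the $\sigma_i$ are independent uniform signs.

This is a worst-case Rademacher complexity. It controls how well $k$ labels estimate the regrets of all decisions at once, and it involves neither features nor distribution shift.

### 5.2 Decision Regret Adaptation Bounds

For $0<\varepsilon\le1$, let
$$\Psi_D(\varepsilon)=\sqrt\varepsilon\max_{1\le k\le\min\{D,\varepsilon^{-2}\}}k^{1/4}r_k.$$

**Theorem 5.5.** *For every problem, every $D\ge1$ and every $0<\varepsilon\le1$,*
$$\tfrac12\Psi_D(\varepsilon)\le\omega_D(\varepsilon)\le C\log^{3/2}(e/\varepsilon)\,\Psi_D(\varepsilon).$$
*More precisely, let $J$ be the largest integer with $16^J\le\min\{D,\varepsilon^{-2}\}$, and put $\tau_j=2^j\sqrt\varepsilon$. Then*
$$\omega_D(\varepsilon)\le C\sum_{j=0}^J\tau_j\sqrt{\log(e/\tau_j)}\;r_{16^j}.\tag{1}$$

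All proofs are in the appendix.

**Corollary 5.6.** *We have $\omega_\infty(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $r_k\to0$. If $r_k\asymp k^{-a}$, then:*

- *For $a<1/4$, $\omega_\infty(\varepsilon)\asymp\varepsilon^{2a}$.*
- *For $a>1/4$, $\sqrt\varepsilon\lesssim\omega_\infty(\varepsilon)\lesssim\sqrt{\varepsilon\log(e/\varepsilon)}$.*

In the first regime, a source at distance $\varepsilon$ has the same worst-case accuracy as $\varepsilon^{-2}$ samples. In the second, the exponent no longer depends on the problem.

For finite decision spaces, we can remove the logarithm of $\varepsilon$ and weaken the regularity.

**Assumption 5.7.** Assumption 5.3 holds with $\|\cdot\|_g$ in place of $\|\cdot\|_1$.

For linear objectives this only asks for Lipschitz conditional means, so it allows deterministic labels.

**Theorem 5.8.** *If $\Omega$ is finite, Assumption 5.7 holds and $d_{OT}\le\varepsilon\le1$, then*
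$$\operatorname{disc}(S,T)\le C\min\big\{1,\ \min\{D,\log|\Omega|\}^{1/4}\sqrt\varepsilon\big\}.$$

This weaker assumption does not suffice for Theorem 5.5 (Appendix F).

We next give a bound for trained models and observed distances. A predictor $f$ outputs a label or a label distribution. Define its *source margin regret* by
$$\mathcal M_S(f)=\mathbb E_{\mu_S}\max_z\big[\operatorname{reg}(z;p_x)-\operatorname{reg}(z;f(x))\big].$$
It vanishes whenever $f$ understates no decision's regret, even if the prediction error is large.

**Corollary 5.9.** *Suppose that Assumption 5.3 holds. Let $\mathcal D_S,\mathcal D_T$ be independent datasets of $m$ i.i.d. samples each, and set*
$$\hat\varepsilon=d_{OT}(\mathcal D_S,\mathcal D_T)+(1+\operatorname{diam}\mathcal X)\sqrt{\log(1/\delta)/m}.$$
*With probability at least $1-\delta$, every $f$ with $\|f(x)-f(x')\|_g\le\Lambda|x-x'|$ satisfies*
$$\mathcal E_T(w^*\circ f)\le\mathcal M_S(f)+(1+\Lambda)\hat\varepsilon+\omega_D(\hat\varepsilon).$$

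### 5.3 Limits of Decision-Aware Ground Costs

Call a problem *symmetric* if every label $y$ has an opposite $\bar y$ such that $g(z;y)+g(z;\bar y)$ does not depend on $z$. Linear objectives on centrally symmetric label sets are examples.

**Theorem 5.10.** *For every problem, every $D$ and every $0<\varepsilon\le1$, there are tasks satisfying Assumption 5.3 such that:*

1. *They have the same feature distribution, and admit a coupling with $Y=Y'$ and $\mathbb E|X-X'|=\varepsilon$.*
2. *$\operatorname{disc}(S,T)\ge\Psi_D(\varepsilon)/2$.*
3. *If the problem is symmetric, every policy has $\mathcal E_S(\pi)+\mathcal E_T(\pi)\ge\Psi_D(\varepsilon)/4$.*

The coupling preserves labels and oracle decisions. Hence no additional cost on labels and decisions that vanishes on identical pairs can improve the worst-case guarantee beyond logarithms. For symmetric problems, the obstruction also applies to every training method.

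## 6 Three PtO Settings

We evaluate the bounds on versions of the three problems studied by Rodriguez-Diaz et al. (2025).

**Top-1 selection.** Let $\Omega=\{1,\dots,N\}$, $\mathcal Y=[0,1/2]^N$ and $g(z;y)=y_z$. For $k\le\log_2N$, choose a surjection $s:\Omega\to\{\pm1\}^k$. The labels $(y_i^\pm)_z=(1\pm s_i(z))/4$ give $r_k=1$. Theorems 5.5 and 5.8 yield
$$\omega_D(\varepsilon)\asymp\min\big\{1,\ \min\{D,\log N\}^{1/4}\sqrt\varepsilon\big\}.$$
The problem is symmetric, so this is also the worst target excess regret of the source-optimal policy.

**Shortest paths and other combinatorial problems.** Let $\Omega\subset\{0,1\}^N$ have VC dimension $v\ge1$. Take $g(z;y)=\langle y,z-z_0\rangle$ for a fixed $z_0\in\Omega$, and allow all $y$ whose objective has range at most $1/2$. The labels $\pm e_i/2$ on shattered coordinates give $r_k=1$ for $k\le v$. Sauer's lemma gives $|\Omega|\le(N+1)^v$. Therefore $\omega_D(\varepsilon)$ equals
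$$\min\big\{1,\ \min\{D,v\}^{1/4}\sqrt\varepsilon\big\}$$
within a factor $C\log^{1/4}(N+1)$.

For monotone paths through an $m\times m$ grid of cells, a path can pass on either side between consecutive diagonal cells. Thus $m-1\le v\le\log_2|\Omega|\le2m$, and the formula holds up to constants with $m$ in place of $v$.

**Inventory and other nonlinear problems.** If the objective is uniformly Lipschitz in a bounded scalar order quantity, chaining gives $r_k=O(k^{-1/2})$. The modulus is then $\sqrt\varepsilon$, within a factor $O(\sqrt{\log(e/\varepsilon)})$, in every feature dimension.

To cover all Lipschitz objectives at once, let $g_z$ range over the 1-Lipschitz functions on $[0,1]^b$ that vanish at the origin. For fixed $b\ge3$, standard packing and chaining estimates give $r_k\asymp k^{-1/b}$ (see von Luxburg and Bousquet, 2004). The square-root law holds up to logarithms for $b\le4$. For $b\ge5$ it fails, and $\omega_\infty(\varepsilon)\asymp\varepsilon^{2/b}$.

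## 7 Discussion

The learning curve of the downstream problem determines how much regret a transport distance can certify. Euclidean feature geometry matters here. With $\ell_1$ features, the lower bound holds with $k^{1/2}$ in place of $k^{1/4}$ for $k\le\min\{D,1/\varepsilon\}$ (Appendix D). No argument valid for all feature metrics can therefore give our upper bounds.

These are worst-case results, and they are compatible with decision terms being useful on particular families of shifts. We have not closed the logarithmic gap in Theorem 5.5 for all problems. For nonsymmetric problems, the lower bound concerns the discrepancy over all policies, and the source-optimal policy alone may transfer faster.

# Supplementary Material

## A Proof of Proposition 5.2

The function $z\mapsto\operatorname{reg}(z;p)-\operatorname{reg}(z;q)$ differs from $(q-p)(g_z)$ by a constant. Its maximum minus its minimum is therefore $\|p-q\|_g$. It is nonpositive at $w^*(p)$ and nonnegative at $w^*(q)$. Both inequalities follow. ∎

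## B Preamble for Theorems 5.5 and 5.8

### B.1 Test Functions

Fix $y_0\in\mathcal Y$. Let $\mathcal H$ be the countable class of functions
$$g_z-g_{z'}-g(z;y_0)+g(z';y_0),$$
where $z,z'$ range over a countable dense subset of $\Omega$. Each $h\in\mathcal H$ is 1-Lipschitz for $d_g$ and vanishes at $y_0$, so $|h|\le1$. For every signed measure $\nu$ of total mass zero,
$$\|\nu\|_g=\sup_{h\in\mathcal H}\nu(h)\le\|\nu\|_1.$$
In particular, Assumption 5.3 implies Assumption 5.7. Taking $y_i^-=y_0$ in Definition 5.4 gives
$$\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^k\sigma_ih(y_i)\le kr_k\qquad\text{for all }y_1,\dots,y_k.\tag{2}$$
We have $r_1=1$, and splitting into blocks gives $r_{mk}\le r_k$. All choices from $\mathcal H$ below follow a fixed enumeration, which makes them measurable.

Fix tasks with $d_{OT}\le\varepsilon\le1$. Write
$$\Delta_x=p_x-q_x,\qquad\mu=(\mu_S+\mu_T)/2.$$
Since $\operatorname{disc}(S,T)\le2\,\mathbb E_\mu\|\Delta_x\|_g$, it suffices to bound the last expectation.

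Call a Borel function $u:\mathcal Y\to\mathbb R$ a *$\gamma$-test* if:

- $|u|\le\gamma$;
- $u$ is 2-Lipschitz for $d_g$;
- $x\mapsto p_x(u)$ and $x\mapsto q_x(u)$ are $\gamma$-Lipschitz.

Under Assumption 5.3, the first condition implies the third. Under Assumption 5.7, every $h\in\mathcal H$ is a 1-test.

### B.2 A Random Walk on the Transport Plan

The cost is lower semicontinuous, so an optimal coupling $(X,Y,X',Y')$ exists. Define
$$W=1+|X-X'|/\varepsilon,\qquad \xi=2\delta_Y-p_X-q_X,\qquad \xi'=2\delta_{Y'}-p_{X'}-q_{X'}.$$
Given the coupling, draw $A\sim\operatorname{Bernoulli}(1/W)$ and an independent uniform sign $\zeta$. Let $Z=X$ if $\zeta=1$, and $Z=X'$ otherwise. If $A=1$, let $Z'$ be the other endpoint of the pair $(X,X')$. If $A=0$, let $Z'=Z$. Attach to this step the signed measure
$$V=\zeta AW\xi.$$

Then $Z\sim\mu$. Flipping $\zeta$ on the event $A=1$ shows that $(Z,Z',V)$ and $(Z',Z,-V)$ have the same law. Since $\|\xi\|_1\le4$,
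$$\mathbb E|Z'-Z|^2=\mathbb E\frac{|X-X'|^2}{W}\le\varepsilon^2,\qquad \mathbb E\|V\|_1^2\le16\,\mathbb EW\le32.\tag{3}$$

Let $b(Z)=\mathbb E[V\mid Z]=\mathbb E[\zeta\xi\mid Z]$. We have $\mathbb E[\xi\mid X]=\Delta_X$ and $\mathbb E[-\xi'\mid X']=\Delta_{X'}$. Hence
$$b(Z)=\Delta_Z+\mathbb E[\mathbf 1_{\{\zeta=-1\}}(\xi'-\xi)\mid Z].$$
Every $\gamma$-test satisfies $|(\xi'-\xi)(u)|\le4d_g(Y,Y')+2\gamma|X-X'|$. So there is a function $e_\gamma$ such that, simultaneously for all $\gamma$-tests,
$$|b(Z)(u)-\Delta_Z(u)|\le e_\gamma(Z),\qquad\mathbb Ee_\gamma(Z)\le(2+\gamma)\varepsilon.\tag{4}$$

Start a walk at $Z_0\sim\mu$. Given the past, draw $(Z_{t+1},V_t)$ from the law of $(Z',V)$ given $Z=Z_t$. The walk is stationary. Its law is unchanged by reversing time and negating each $V_t$.

Its transition operator $P$ is therefore a self-adjoint contraction on $L_2(\mu)$. For each coordinate function $\phi$,
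$$\mathbb E(\phi(Z_t)-\phi(Z_0))^2=2\langle\phi,(\mathrm{Id}-P^t)\phi\rangle.$$
Since $1-s^t\le t(1-s)$ on $[-1,1]$, summing over coordinates and using (3) gives Ball's inequality
$$\mathbb E|Z_t-Z_0|^2\le t\varepsilon^2.\tag{5}$$

The next lemma says that a test cannot separate the tasks if it is cheap to describe from both ends of the walk.

**Lemma B.1.** *Let $(u_c)$ be a jointly measurable family of $\gamma$-tests indexed by codes $c$, and let $x\mapsto Q_x$ be a probability kernel on codes. Draw $c$ from a distribution $\rho$ that may depend on the whole walk. Suppose that, for some $n\ge1$,*
$$\mathbb E\,\mathrm{KL}(\rho\|Q_{Z_0})\le I,\qquad\mathbb E\,\mathrm{KL}(\rho\|Q_{Z_n})\le I.$$
*Then*
$$\mathbb E\Delta_{Z_0}(u_c)\le18\gamma\sqrt{I/n}+3\gamma\varepsilon\sqrt n+2\varepsilon.$$

*Proof.* Define
$$M=\sum_{t<n}\big(b(Z_t)-V_t\big),\qquad M^*=\sum_{t<n}\big(b(Z_{t+1})+V_t\big).$$
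Fix a code $c$. The variables $d_t=(b(Z_t)-V_t)(u_c)$ are martingale differences, and
$$d_t^2+\mathbb E[d_t^2\mid Z_t]\le\gamma^2G_t,\qquad G_t:=2\|V_t\|_1^2+3\,\mathbb E[\|V_t\|_1^2\mid Z_t].$$
By (3), $\mathbb EG_t\le160$.

The inequality $e^{s-s^2/2}\le1+s+s^2/2$ holds for all real $s$. For $\lambda>0$ it gives
$$\mathbb E\big[e^{\lambda d_t-\lambda^2d_t^2/2}\mid\text{past}\big]\le e^{\lambda^2\mathbb E[d_t^2\mid Z_t]/2}.$$
Iterating, we get $\mathbb E[e^{\Phi_c}\mid Z_0]\le1$, where
$$\Phi_c=\lambda M(u_c)-\tfrac12\lambda^2\gamma^2\sum_{t<n}G_t.$$

On each path, the Donsker–Varadhan inequality states that
$$\int\Phi_c\,d\rho\le\mathrm{KL}(\rho\|Q_{Z_0})+\log\int e^{\Phi_c}\,dQ_{Z_0}.$$
By Jensen's inequality, the last term has nonpositive expectation. For the random code we obtain $\mathbb EM(u_c)\le I/\lambda+80\lambda\gamma^2n$. Optimizing $\lambda$ gives
$$\mathbb EM(u_c)\le18\gamma\sqrt{nI}.$$
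The sum $M^*$ is $M$ for the reversed walk. The same argument with $Q_{Z_n}$ gives it the same bound.

The $V_t$ cancel in
$$M+M^*=\sum_{t<n}\big(b(Z_t)+b(Z_{t+1})\big).$$
For $t\le n$, (4), (5) and the third property of tests give
$$\mathbb E\,b(Z_t)(u_c)\ge\mathbb E\Delta_{Z_0}(u_c)-2\gamma\varepsilon\sqrt n-(2+\gamma)\varepsilon.$$
Sum these inequalities and divide by $2n$. ∎

**Lemma B.2.** *Let $H_\gamma(x)$ be the supremum of $\Delta_x(u)$ over all $\gamma$-tests. Then*
$$\mathbb E_\mu H_\gamma\le C\gamma\min\{1,D^{1/4}\sqrt\varepsilon\}+2\varepsilon.$$

*Proof.* The function $H_\gamma$ is $2\gamma$-Lipschitz and at most $2\gamma$. We may therefore assume that $\varepsilon\sqrt D\le1$. Set $n=\lceil1/(\varepsilon\sqrt D)\rceil$ and $\beta=\varepsilon\sqrt n$.

Take a finite $\beta$-net of $\mathcal X$. At each net point $a$, choose a $\gamma$-test $u^a$ with $\Delta_a(u^a)\ge H_\gamma(a)-\gamma\beta$. For $c\in\mathbb R^D$, let $a(c)$ be a nearest net point and put $u_c=u^{a(c)}$.

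Use $Q_x=\mathcal N(x,\beta^2\mathrm{Id})$ and $\rho=Q_{Z_0}$. By (5), Lemma B.1 applies with $I=1/2$. Also $|a(c)-Z_0|\le\beta+2|c-Z_0|$, which has expectation at most $3\beta\sqrt D$. Finally,
$$H_\gamma(Z_0)\le\Delta_{Z_0}(u_c)+4\gamma|a(c)-Z_0|+\gamma\beta.$$
Thus $\mathbb EH_\gamma\le C\gamma(n^{-1/2}+\varepsilon\sqrt{nD})+2\varepsilon$, and the choice of $n$ gives the claim. ∎

### B.3 Describing a Function by Sampled Labels

We use the symmetrization, contraction and Sudakov inequalities (Ledoux and Talagrand, 1991), in the forms stated where they are applied.

**Lemma B.3.** *For each $\mathbf y\in\mathcal Y^k$ there is a set $\mathcal H_{\mathbf y}\subset\mathcal H$ of size at most $e^{Ck}$ such that every $\varphi\in\mathcal H$ has an $h\in\mathcal H_{\mathbf y}$ with $\frac1k\sum_i|h(y_i)-\varphi(y_i)|\le r_k$.*

*Proof.* Put $R_m=mr_m$ and $R_0=0$. This sequence is nondecreasing by Jensen's inequality. A sum of $t$ signs has mean absolute value at least $\sqrt{t/2}$. Repeating each label pair $t$ times and applying Jensen's inequality to these absolute values gives $R_{tm}\ge\sqrt{t/2}\,R_m$. With $t=\lfloor k/m\rfloor$, it follows that
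$$R_m\le2\sqrt{m/k}\,R_k\qquad(m\le k).$$

Let $\Gamma_i$ be independent standard Gaussians. Write $\Gamma_i=\sigma_i\int_0^\infty\mathbf 1_{\{|\Gamma_i|>s\}}\,ds$, and let $m(s)$ count the $i\le k$ with $|\Gamma_i|>s$. By (2),
$$\mathbb E\sup_h\sum_i\Gamma_ih(y_i)\le\int_0^\infty\mathbb ER_{m(s)}\,ds\le2R_k\int_0^\infty\sqrt{\Pr(|\Gamma_1|>s)}\,ds\le Ckr_k.$$

Sudakov's inequality says that $N$ vectors at pairwise Euclidean distances at least $\delta$ have expected Gaussian supremum at least $\delta\sqrt{\log N}/C$. So every $\sqrt k\,r_k$-separated subset of $\{(h(y_i))_i:h\in\mathcal H\}$ has size at most $e^{Ck}$. Choose a maximal one greedily and apply the Cauchy–Schwarz inequality. ∎

**Lemma B.4.** *Fix $k\ge1$ and an odd $L\ge1$. There is a measurable family $(h_c)$ of functions, each 1-Lipschitz for $d_g$, and a code distribution $Q^\lambda$ for each label distribution $\lambda$, with the following property.*

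*For every $\varphi\in\mathcal H$ and label distribution $\nu$, there is a code distribution $\rho$ such that:*

1. *$\mathbb E_{c\sim\rho}\,\nu(|h_c-\varphi|>12r_k)\le0.9^L$.*
2. *$\mathrm{KL}(\rho\|Q^\lambda)\le CkL^2$ for every $\lambda$ with $\nu\le2\lambda$.*

*Proof.* Pad the lists $\mathcal H_{\mathbf y}$ to a common length of at most $e^{Ck}$. A code consists of $L$ samples $\mathbf y^l\in\mathcal Y^k$, each with an index into its list. It names $L$ functions $h^l\in\mathcal H$. Let $h_c$ be their pointwise median, which is 1-Lipschitz. Under $Q^\lambda$, the labels have law $\lambda$ and the indices are uniform, all independently.

We define $\rho$ by boosting. Let $E_l(y)$ count the rounds $i\le l$ with $|h^i(y)-\varphi(y)|>12r_k$. In round $l$, draw $k$ independent labels from the probability measure $\nu_l\propto2^{E_{l-1}}\nu$. Then choose $h^l$ to approximate $\varphi$ as in Lemma B.3.

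Condition on the earlier rounds, and let $\hat\nu_l$ be the empirical law of the new sample. Symmetrization, contraction and (2) give, in that order,
$$\mathbb E\sup_h(\nu_l-\hat\nu_l)(|h-\varphi|)\le\frac2k\mathbb E\sup_h\sum_i\sigma_i|h(y_i)-\varphi(y_i)|\le\frac2k\mathbb E\sup_h\sum_i\sigma_ih(y_i)\le2r_k.$$
Hence $\mathbb E\,\nu_l(|h^l-\varphi|)\le3r_k$. By Markov's inequality, the new error set has expected $\nu_l$-mass at most $1/4$. Induction gives $\mathbb E\,\nu(2^{E_L})\le(5/4)^L$.

The median can err by more than $12r_k$ only where $E_L\ge L/2$. Since $5/(4\sqrt2)<0.9$, the first claim follows.

If $\nu\le2\lambda$, then $\nu_l\le2^{l-1}\nu\le2^L\lambda$. Thus $d\rho/dQ^\lambda\le(2^{kL}e^{Ck})^L$, which gives the second claim. ∎

## C Proofs of the Upper Bounds

### C.1 Theorem 5.5

**Scales.** For $0\le j\le J$ we have $\tau_j\le1$. Define
$$\ell_j=\log(e/\tau_j),\qquad\eta_j=\tau_j\sqrt{\ell_j},\qquad n_j=\lceil4^j\ell_j/\varepsilon\rceil,\qquad\gamma_j=12r_{16^j}.$$
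Set $n_{J+1}=n_J$ and $\gamma_{-1}=\gamma_0=12$. The $\gamma_j$ are nonincreasing, and
$$\varepsilon\sqrt{n_j}\le\sqrt2\,\eta_j,\qquad\sqrt{16^j\ell_j^2/n_j}\le\eta_j,\qquad\tfrac32\eta_j\le\eta_{j+1}\le2\eta_j\quad(j<J).\tag{6}$$
Choose odd integers $L_j\le C\ell_j$ with $0.9^{L_j}\le\tau_j$.

**Approximations.** Run the walk. Choose $\varphi\in\mathcal H$, as a function of $Z_0$, with
$$\Delta_{Z_0}(\varphi)\ge\|\Delta_{Z_0}\|_g-\varepsilon.$$
Put $\nu_x=(p_x+q_x)/2$ and $\lambda_x=(\nu_x+\delta_{y_0})/2$. At level $j$ we sample from the label mass common to three points of the walk:
$$\kappa_j=\nu_{Z_0}\wedge\nu_{Z_{n_j}}\wedge\nu_{Z_{n_{j+1}}},\qquad m_j=1-\kappa_j(\mathcal Y),\qquad\bar\kappa_j=\kappa_j+m_j\delta_{y_0}.$$
Here $\wedge$ is the minimum of measures. Assumption 5.3 gives
$$m_j\le|Z_{n_j}-Z_0|+|Z_{n_{j+1}}-Z_0|,$$
so $\mathbb Em_j\le C\eta_j$ by (5) and (6).

Given the walk, apply Lemma B.4 independently at each level, with $k=16^j$, $L=L_j$ and $\nu=\bar\kappa_j$. Call the resulting code $c_j$ and its function $h_j$. Let $B_j=\{|h_j-\varphi|>\gamma_j\}$. Since $\nu_{Z_0}(B_j)\le\bar\kappa_j(B_j)+m_j$,
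$$\mathbb E\,\nu_{Z_0}(B_j)\le C\eta_j.\tag{7}$$

Write $[s]_a$ for $s$ clipped to $[-a,a]$, and put $h_{-1}=0$. Define
$$u_j=[h_j-h_{j-1}]_{2\gamma_{j-1}},\qquad v=[\varphi-h_J]_{\gamma_J},\qquad w=\varphi-\sum_{j=0}^Ju_j-v.$$
We bound the three contributions to $\mathbb E\Delta_{Z_0}(\varphi)$ separately.

**The increments.** The function $u_j$ is a $2\gamma_{j-1}$-test. It is determined by the pair $(c_{j-1},c_j)$, or by $c_0$ when $j=0$.

Both $\bar\kappa_{j-1}$ and $\bar\kappa_j$ are dominated by $2\lambda_{Z_0}$, and both are dominated by $2\lambda_{Z_{n_j}}$. This is the reason for using three points in $\kappa_j$.

Let $Q_x$ be the product of the distributions $Q^{\lambda_x}$ for these two levels, with a single factor when $j=0$. By Lemma B.4 and $\ell_{j-1}\le2\ell_j$, the hypothesis of Lemma B.1 holds with $n=n_j$ and $I=C\,16^j\ell_j^2$. With (6), this gives
$$\mathbb E\Delta_{Z_0}(u_j)\le C\gamma_{j-1}\eta_j+2\varepsilon.\tag{8}$$

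**The last scale.** The function $v$ is a $\gamma_J$-test. The maximality of $J$ gives $\min\{1,D^{1/4}\sqrt\varepsilon\}\le2\tau_J$. By Lemma B.2,
$$\mathbb E\Delta_{Z_0}(v)\le C\gamma_J\eta_J+2\varepsilon.\tag{9}$$

**The clipping error.** If $y$ lies in no $B_j$, then no clipping occurs at $y$, and $w(y)=0$.

Otherwise, let $i$ be the first index with $y\in B_i$. The increments before $i$ sum to $h_{i-1}(y)$, which is within $\gamma_{i-1}$ of $\varphi(y)$. Therefore
$$|w(y)|\le\gamma_{i-1}+2\sum_{j=i}^J\gamma_{j-1}+\gamma_J\le4\sum_{j=i}^J\gamma_{j-1}.$$
We have $|\Delta_x|\le2\nu_x$. Using (7) and the geometric growth in (6),
$$\mathbb E\Delta_{Z_0}(w)\le C\sum_{j=0}^J\gamma_{j-1}\sum_{i\le j}\eta_i\le C\sum_{j=0}^J\gamma_{j-1}\eta_j.\tag{10}$$

**Conclusion.** Add (8) over $j$, then add (9) and (10). By (6),
$$\sum_{j=0}^J\gamma_{j-1}\eta_j\le3\sum_{j=0}^J\gamma_j\eta_j.$$
The additive terms total at most $C(J+1)\varepsilon$. This is at most $C\eta_0$, because $J+1\le2^J\le\varepsilon^{-1/2}$. Thus
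$$\mathbb E_\mu\|\Delta_x\|_g\le C\sum_{j=0}^J\gamma_j\eta_j,$$
which proves (1).

The sum in (1) has at most $C\log(e/\varepsilon)$ terms, each at most $\sqrt{\log(e/\varepsilon)}\,\Psi_D(\varepsilon)$. This gives the stated upper bound. The lower bound is part of Theorem 5.10. ∎

### C.2 Theorem 5.8

Here $|\mathcal H|\le|\Omega|^2$, and every $h\in\mathcal H$ is a 1-test. Let the code name a maximizer of $\Delta_{Z_0}(h)$, and let every $Q_x$ be uniform on $\mathcal H$. Lemma B.1 with $I=2\log|\Omega|\ge1$ and $n=\lceil\sqrt I/\varepsilon\rceil$ gives
$$\mathbb E_\mu\|\Delta_x\|_g\le CI^{1/4}\sqrt\varepsilon.$$
Lemma B.2 with $\gamma=1$ gives the other two bounds. ∎

## D Proof of Theorem 5.10

Choose $k$ attaining the maximum in $\Psi_D(\varepsilon)$. Choose labels $y_i^\pm$ for which the expectation in Definition 5.4 has a value $\tilde r\ge r_k/\sqrt2$. Put $\alpha_i^\pm=\delta_{y_i^\pm}$ and
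$$\theta=k^{1/4}\sqrt{\varepsilon/2}\le1.$$

In both tasks, the feature is $x_\sigma=\theta\sigma/\sqrt k\in\mathbb R^k\subset\mathbb R^D$, with $\sigma$ uniform in $\{\pm1\}^k$. Define
$$p_\sigma=\frac1k\sum_{i=1}^k\sum_{s=\pm1}\frac{1+\theta s\sigma_i}{2}\,\alpha_i^s,\qquad q_\sigma=p_{-\sigma}.$$
Assumption 5.3 holds because
$$\|p_\sigma-p_{\sigma'}\|_1\le\frac\theta k\sum_i|\sigma_i-\sigma_i'|\le|x_\sigma-x_{\sigma'}|.\tag{11}$$

To couple the tasks, draw $\sigma$ and $i$ uniformly and independently.

- With probability $\theta$, set $s=\sigma_i$ and obtain $\sigma'$ by flipping coordinate $i$.
- Otherwise, let $s$ be a uniform sign and set $\sigma'=\sigma$.

Draw $Y\sim\alpha_i^s$. Then $(x_\sigma,Y)\sim\mathcal P_S$ and $(x_{\sigma'},Y)\sim\mathcal P_T$. The expected feature displacement is $2\theta^2/\sqrt k=\varepsilon$, which proves the first claim.

Since $p_\sigma-q_\sigma=\frac\theta k\sum_i\sigma_i(\alpha_i^+-\alpha_i^-)$, the discrepancy is $\theta\tilde r\ge\Psi_D(\varepsilon)/2$. This proves the second claim.

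For a symmetric problem, use instead
$$\alpha_i^\pm=\tfrac12\big(\delta_{y_i^\pm}+\delta_{\bar y_i^\mp}\big).$$
The coupling and (11) remain valid. Up to constants independent of $z$, we now have $p_\sigma(g_z)=F_\sigma(z)$ and $q_\sigma(g_z)=-F_\sigma(z)$, where
$$F_\sigma(z)=\frac\theta{2k}\sum_i\sigma_i\big(g(z;y_i^+)-g(z;y_i^-)\big).$$
The discrepancy is unchanged. For every decision $z$,
$$\operatorname{reg}(z;p_\sigma)+\operatorname{reg}(z;q_\sigma)=\max F_\sigma-\min F_\sigma.$$
The right side has mean $\theta\tilde r/2\ge\Psi_D(\varepsilon)/4$, which proves the third claim. ∎

For the remark on $\ell_1$ features in Section 7, take $x_\sigma=\theta\sigma/k$. The first inequality in (11) gives the Lipschitz condition. The coupling costs $2\theta^2/k$, so we may take $\theta=\sqrt{k\varepsilon/2}$.

## E Proofs of the Corollaries

**Corollary 5.6.** The right side of (1) is largest when $D\ge\varepsilon^{-2}$. In that case $1/2<\tau_J\le1$, so
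$$\omega_\infty(\varepsilon)\le C\sum_{i=0}^J2^{-i}\sqrt{1+i}\;r_{16^{J-i}}.$$
If $r_k\to0$, this tends to zero by dominated convergence. Conversely, Theorem 5.5 gives $\omega_\infty(k^{-1/2})\ge r_k/2$.

If $r_k\asymp k^{-a}$ with $a<1/4$, the displayed sum is $O(16^{-aJ})=O(\varepsilon^{2a})$. Taking $k=\lfloor\varepsilon^{-2}\rfloor$ in $\Psi$ gives the matching lower bound.

If $a>1/4$, then (1) is at most a constant times $\sqrt{\varepsilon\log(e/\varepsilon)}\sum_j2^{(1-4a)j}$, and the series converges. Taking $k=1$ gives the lower bound. ∎

**Corollary 5.9.** Put $\varepsilon=d_{OT}(\mathcal P_S,\mathcal P_T)$, and let $\psi(x)$ be the maximum inside $\mathcal M_S(f)$. By Proposition 5.2, $\psi$ is $(1+\Lambda)$-Lipschitz and
$$\operatorname{reg}(w^*(f(x));q_x)\le\psi(x)+\|\Delta_x\|_g.$$
Integrating over $\mu_T$ and using an optimal coupling gives
$$\mathcal E_T(w^*\circ f)\le\mathcal M_S(f)+(1+\Lambda)\varepsilon+\operatorname{disc}(S,T).$$

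The mean of an optimal empirical coupling is a coupling of the two tasks. Hence $\mathbb E\,d_{OT}(\mathcal D_S,\mathcal D_T)\ge\varepsilon$. Changing one of the $2m$ samples changes the empirical distance by at most $(1+\operatorname{diam}\mathcal X)/m$. McDiarmid's inequality therefore gives $\varepsilon\le\hat\varepsilon$ with probability at least $1-\delta$. On that event, $\operatorname{disc}(S,T)\le\omega_D(\hat\varepsilon)$. ∎

## F Additional Result: Lipschitz Means Do Not Suffice

**Proposition F.1.** *For arbitrarily small $\varepsilon$, there is a finite problem with $\sup_D\Psi_D(\varepsilon)\le C\sqrt{\varepsilon\log(e/\varepsilon)}$, together with tasks that satisfy Assumption 5.7 and have $d_{OT}\le\varepsilon$ and $\operatorname{disc}(S,T)\ge1/2$.*

*Proof.* Let $R\ge4$ be an integer and put $\varepsilon=2/\sqrt R$.

**The graph.** Take a finite $R$-regular graph $G_0$ of girth greater than $10R$ (Erdős and Sachs, 1963). We use the covering construction of Arzhantseva et al. (2012). On $V(G_0)\times\{0,1\}^{E(G_0)}$, let crossing an edge flip that edge's bit. Let $G$ be a connected component, with graph metric $d$, and let $\phi(a)$ be the bit vector of a vertex $a$.

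The graph $G$ is $R$-regular with girth greater than $10R$, and
$$\min\{d(a,a'),10R\}\le|\phi(a)-\phi(a')|^2\le d(a,a').$$
The right inequality holds because each step flips one bit. For the left one, the differing bits form an edge set of $G_0$ whose odd-degree vertices are the two base vertices, or none if these coincide. If this set has at most $10R$ edges, it is acyclic. It is then a single, possibly empty, path, which lifts to a path from $a$ to $a'$.

**The tasks.** Decisions are vertices of $G$, and labels are directed edges. With $\chi(t)=\max\{0,1-t/R\}$, put
$$g(z;(a,b))=\tfrac14\big(d(z,b)-d(z,a)\big)\,\chi\big(\min\{d(z,a),d(z,b)\}\big).$$
Then $\sup d_g=1$. The feature is $\varepsilon\phi(a)$ for a uniform vertex $a$. Let $p_a$ be uniform on the edges leaving $a$, and $q_a$ uniform on the edges entering $a$. Moving a uniform directed edge's feature from its tail to its head couples the tasks at cost $\varepsilon$.

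If $1\le d(z,a)\le R$, one neighbor of $a$ is closer to $z$ and the rest are farther. Together with the cases $z=a$ and $d(z,a)>R$, this gives
$$q_a(g_z)=-p_a(g_z),\qquad -2/R\le4p_a(g_z)-\chi(d(z,a))\le0.$$
For $a\ne a'$ it follows that
$$\|p_a-p_{a'}\|_g\le\tfrac12\min\{2,3d(a,a')/R\}\le\varepsilon|\phi(a)-\phi(a')|.$$
The same holds for $q$, so Assumption 5.7 is satisfied. Moreover, $p_a(g_a)=1/4$, while $p_a(g_z)=0$ when $d(z,a)>R$. Such $z$ exist by the girth bound. Hence $\|p_a-q_a\|_g\ge1/2$.

**The learning curve.** Fix $2k$ labels with endpoint set $U$. Their objective values at $z$ are determined by the distances from $z$ to $U$, truncated at $R+1$.

Suppose that $z$ is within $R$ of some $a_0\in U$. The ball of radius $2R$ about $a_0$ is an isometrically embedded tree. The subtree spanned by the points of $U$ in this ball has at most $4k(2R+1)$ vertices. The truncated distances are determined by $a_0$, the nearest subtree vertex to $z$, and the distance to that vertex.

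There are thus at most $C(kR)^2$ vectors of objective values. The maximal inequality for finitely many Rademacher sums gives $r_k\le C\sqrt{\log(kR)/k}$. Since $R=4/\varepsilon^2$, the bound on $\Psi_D$ follows. ∎
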